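# A Lie-Algebraic Characterization of Predefined-Time Stabilizability Without Peaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note asks which smooth affine control systems can meet, by static feedback, the Lyapunov-like condition for predefined-time stability in which one function serves every settling-time bound. When the Lie algebra of the input vector fields has constant rank, three properties are shown to be equivalent: the condition can be met; the system is predefined-time stabilizable without peaking; and that rank is full and the system is globally finite-time stabilizable, with settling time tending to zero at the origin. The equivalence also holds within the class of continuous feedbacks. Full rank is generic with two or more inputs, so for generic input matrices one such finite-time stabilizer makes every deadline attainable. If the system has fewer inputs than states, the inputs are independent at the origin, and the feedbacks are continuous, then the common function cannot be locally Lipschitz away from the origin, although it can have any weaker modulus of continuity there. The results are applied to systems with bounded matched perturbations.

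## I. Introduction

A control task with a deadline needs more than asymptotic convergence. *Finite-time stability* [2] gives exact arrival at the equilibrium, and *fixed-time stability* [3] bounds the arrival time over all initial states. *Predefined-time stability* [1], [4] further lets the designer choose the bound $T_c$. Deciding which deadlines a given plant can meet is listed as an open problem in the recent review [5].

Jiménez-Rodríguez, Muñoz-Vázquez, Sánchez-Torres, Defoort and Loukianov [1] unified the Lyapunov-like conditions for this property. In their theorem the Lyapunov function is chosen before $T_c$. Its sublevel sets then confine the trajectories for all deadlines at once, which excludes the peaking phenomenon [6]. They applied the theorem with one input for each regulated variable, and left other classes of nonlinear systems for future work. With fewer inputs there is a basic obstacle: where the gradient of the Lyapunov function is orthogonal to all input directions, no gain changes its rate of decrease.

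Earlier methods of acceleration use special structure or additional resources. Static fixed-time designs cover linear and triangular systems [3], [7], and they peak in general. Rescaling the whole closed-loop vector field [8] is not available to a controller that cannot rescale the drift. Lie brackets have been exploited through time-varying feedback [9], [10], dynamic feedback [11] and open-loop controls [12]. The Lyapunov-like functions of Motta and Rampazzo [12] are the closest antecedent of Theorem 1 below; they certify asymptotic controllability. Nearly time-optimal static feedbacks exist in great generality [13], but they are discontinuous and are not interpreted in the sense of Filippov.

This note shows that brackets of the input fields remove the obstacle using static feedback alone. Theorem 1 accelerates a strict Lyapunov inequality while changing the Lyapunov function arbitrarily little. Theorem 2 is the resulting characterization, for systems whose input Lie algebra has constant rank. In particular, when that rank is full, a continuous global finite-time stabilizer with settling time tending to zero at the origin yields continuous stabilizers for all deadlines, with one Lyapunov-like function. Theorem 3 shows that, for continuous feedback and fewer independent inputs than states, this function is necessarily non-Lipschitz.

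The construction borrows two ideas from geometry. One is to wiggle a hypersurface in order to prescribe a derivative on it, as in holonomic approximation [15]. The other is to add successively finer corrections, as in [16].

## II. Preliminaries

### A. Notation

- Smooth means $C^\infty$. The differential $dV(x)$ is a row vector. For vector fields $X,Y$, write $XV=dV\,X$ and $[X,Y]V=X(YV)-Y(XV)$.
- A *gauge* is a continuous function $W:\mathbb R^n\to[0,1)$ that vanishes exactly at the origin and tends to $1$ as $|x|\to\infty$.
- A nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ with $r/\omega(r)\to0$ as $r\to0$ is fixed throughout. An example is $\omega(r)=r\log(2+1/r)$. Set
$$\|\varphi\|_\omega=\sup|\varphi|+\sup_{x\ne y}\frac{|\varphi(x)-\varphi(y)|}{\omega(|x-y|)}.$$
Functions on $\mathbb R^n$ that tend uniformly to zero and have a common Lipschitz constant $L$ tend to zero in this norm. Indeed, at distance $r$ the quotient is at most $\min\{Lr,2\sup|\varphi|\}/\omega(r)$.

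### B. On predefined-time stabilizability

Consider the system
$$\dot x=f(x)+B(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\tag{1}$$
where $f$ and the columns $g_1,\dots,g_m$ of $B$ are smooth. Let $\mathcal L(x)$ be the span at $x$ of the $g_i$ and their iterated brackets. The drift $f$ does not enter this definition.

The matrix $B$ is *regular* if $\dim\mathcal L(x)$ is constant, and *bracket generating* if $\mathcal L(x)=\mathbb R^n$ for all $x$. Constant matrices are regular. For $m\ge2$, the bracket-generating matrices contain an open dense set in the Whitney topology [14].

A *feedback* is a locally bounded measurable map $k:\mathbb R^n\to\mathbb R^m$. Closed-loop solutions are Filippov solutions [17], that is, solutions of
$$\dot x\in f(x)+B(x)U_k(x),$$
where $U_k$ is the Filippov regularization of $k$. The map $U_k$ is upper semicontinuous with nonempty compact convex values, and equals $\{k(x)\}$ where $k$ is continuous. All stability notions are global and concern all solutions.

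The following converse theorem is used [18]. *If the origin is Lyapunov stable for the closed loop, and every solution extends to $[0,\infty)$ and tends to the origin, then there is a smooth, positive definite, radially unbounded $V$ with $dV(x)(f(x)+B(x)u)<0$ for all $x\neq0$ and $u\in U_k(x)$.*

**Definition 1.** A feedback is a **finite-time stabilizer** if the origin is Lyapunov stable, every maximal solution reaches it in finite time, and $T(x)\to0$ as $x\to0$. Here $T(x)$ is the supremum of the arrival times of the solutions starting at $x$.

**Definition 2.** System (1) is **predefined-time stabilizable without peaking** if there is $\alpha\in\mathcal K_\infty$ such that, for every $T_c>0$, some finite-time stabilizer gives
$$\sup_xT(x)\le T_c,\qquad |x(t)|\le\alpha(|x(0)|)\quad\text{for all }t\ge0.$$

**Definition 3.** A gauge $W$ is a **common certificate** for (1) if, for every $T_c>0$, some feedback gives
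$$W(x(t))\le W(x(s))-\frac{t-s}{T_c}\tag{2}$$
along every solution that avoids the origin on $[s,t]$.

**Remark 1.** Definition 3 is the hypothesis of [1, Theorem 1]. Let $0\le p<1$, and let $\kappa:[0,\infty)\to[0,1)$ be an increasing bijection with a continuous positive derivative on $(0,\infty)$. The substitution $W=\kappa(V)^{1-p}$ matches gauges with continuous, positive definite, radially unbounded functions $V$. It turns (2) into
$$\dot V\le-\frac{1}{(1-p)T_c}\frac{\kappa(V)^p}{\kappa'(V)},$$
where $\dot V$ is the upper right Dini derivative, as is usual for continuous Lyapunov functions [2].

### C. Radial sets and steep functions

This subsection shows how to make $dV$ large wherever $dV\,B=0$, without losing inequalities that $V$ already satisfies. Let $M\subset\mathbb R^n$ be open.

**Definition 4.** A set $\Omega$ of pairs $(x,\xi)$, with $x\in M$ and $\xi$ a row vector, is **radial** if it is open and $(x,\xi)\in\Omega$ implies $(x,\mu\xi)\in\Omega$ for all $\mu\ge1$.

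A smooth function $V$ **satisfies** $\Omega$ if $(x,dV(x))\in\Omega$ for all $x\in M$. It **can be corrected in** an open set $U\subset M$ to satisfy $\Omega$ if there are $\varphi\in C_c^\infty(U)$, with $\|\varphi\|_\omega$ arbitrarily small, such that $V+\varphi$ satisfies $\Omega$.

Finite intersections of radial sets are radial. For a family $\mathcal G$ of smooth vector fields, a relatively closed set $C\subset M$ and a continuous $K>0$, define the radial set
$$S(\mathcal G,C,K)=\{(x,\xi):\ x\notin C,\ \text{ or }\ \xi X(x)\ne0\text{ for some }X\in\mathcal G,\ \text{ or }\ |\xi|>K(x)\}.$$

The first lemma provides an oscillating profile. Subscripts $1,2,s$ denote partial derivatives.

**Lemma 1.** For $N>0$ and $0<\eta<1/2$ there is a smooth function $\Phi(z_1,z_2,s)$, $2\pi$-periodic in $s$ and bounded together with its first derivatives, such that $\Phi_s\ge-\eta$ everywhere and
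$$z_1=0,\quad(1+\Phi_s)z_2+\Phi_1=0\quad\Longrightarrow\quad\Phi_s>N.\tag{3}$$

*Proof.* Take a smooth $\beta:\mathbb R\to[0,N+1]$ supported in $[-\tau,\tau]$, with $\beta(0)=N+1$. Let $\bar\beta(z_2)$ be the mean of $\beta(z_2-\sin s)$ over one period. The set $\{s\in[0,2\pi]:|z_2-\sin s|\le\tau\}$ has measure $O(\sqrt\tau)$, uniformly in $z_2$. Hence $\tau$ can be fixed so that $\bar\beta\le\eta/2$. Define
$$h(z_2,s)=\int_0^s\big(\beta(z_2-\sin r)-\bar\beta(z_2)\big)\,dr,\qquad b=-(1+h_s)\sin s.$$
Both functions are periodic in $s$ and bounded with all their derivatives. Choose $\gamma>0$ with $\gamma\sup|b_s|\le\eta/2$, and put
$$\Phi=h+\gamma\, b\,\sin(z_1/\gamma).$$
Then $\Phi_s\ge-\eta$. At $z_1=0$ one has $\Phi_s=h_s$ and $\Phi_1=b$, so the equation in (3) reads $(1+h_s)(z_2-\sin s)=0$. It forces $z_2=\sin s$, and there $h_s=N+1-\bar\beta(z_2)>N$. ∎

The next lemma is the only place where noncommutativity is exploited.

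**Lemma 2.** Let $X,Y$ be smooth vector fields, let $U\subset M$ be a coordinate box in which $Y=\partial/\partial y_1$, and let $C\subset U$ be compact. Suppose that $V$ satisfies a radial set $\Omega$ and that $[X,Y]V\ne0$ on $C$. Then, for every constant $K>0$, $V$ can be corrected in $U$ to satisfy $\Omega\cap S(\{X,Y\},C,K)$.

*Proof.* Fix $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$ and $\chi=1$ near $C$.

*Step 1: flattening along $Y$.* We first arrange that
$$d(YV)=0\quad\text{at every point of }C\text{ where }YV=0.\tag{4}$$
Let $I\times R\subset U$ be a compact box containing the support of $\chi$, with coordinates $(y_1,y')$. Approximate $V$ in $C^1(I\times R)$ by a polynomial $\Pi(y)$. After a small multiple of a high power of $y_1$ is added, $r=Y\Pi$ has finitely many zeros on each line $y'=\text{const}$.

The function $\theta_\tau(t)=t^3/(t^2+\tau^2)$ satisfies
$$|\theta_\tau(t)-t|\le\frac\tau2,\qquad|\theta_\tau'(t)-1|\le\frac{\tau^2}{t^2+\tau^2}.$$
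Put
$$\Pi_\tau(y)=\Pi(y)+\int_{\min I}^{y_1}\big(\theta_\tau(r)-r\big)(t,y')\,dt.$$
The difference $\Pi_\tau-\Pi$ and its $y_1$-derivative are $O(\tau)$. Its other first derivatives are bounded by a constant times
$$\int_I\frac{\tau^2}{r(t,y')^2+\tau^2}\,dt.$$
This integral is continuous in $y'$ and decreases to zero as $\tau\downarrow0$. By Dini's theorem it does so uniformly on $R$.

Thus $V+\chi(\Pi_\tau-V)$ can be made arbitrarily $C^1$-close to $V$, and then it still satisfies the hypotheses. Near $C$ its $Y$-derivative is $\theta_\tau(r)$, whose differential vanishes at its zeros. Replacing $V$ by this function gives (4).

*Step 2: normalization.* Let $Z=\{x\in C:XV=YV=0\}$. If $Z$ is empty, the proof is complete. Otherwise, (4) gives
$$Y(XV)=-[X,Y]V\ne0\quad\text{on }Z.$$
Choose smooth functions $a,c$ on $M$ that equal $X(XV)/Y(XV)$ and $1/Y(XV)$, respectively, near $Z$. Set
$$\tilde X=X-aY,\qquad q_1=c\,\tilde XV,\qquad q_2=YV.$$
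On $Z$ one has $dq_2=0$ and $dq_1=c\,d(XV)$. Therefore
$$\tilde Xq_1=\tilde Xq_2=Yq_2=0,\qquad Yq_1=1\qquad\text{on }Z.\tag{5}$$

*Step 3: oscillation.* Since $\Omega$ is radial, there is $\eta\in(0,1/2)$ such that $(x,\mu\,dV(x))\in\Omega$ for all $x\in\operatorname{supp}\chi$ and $\mu\ge1-\eta$. Since $dV\neq0$ on $C$, there is $N$ with $N\min_C|dV|>K$. Take $\Phi$ from Lemma 1 and define
$$V_\varepsilon=V+\varepsilon^2\chi\,\Phi\Big(\frac{q_1}\varepsilon,\frac{q_2}\varepsilon,\frac V{\varepsilon^2}\Big).$$
Uniformly on the support of $\chi$,
$$dV_\varepsilon=\mu\,dV+O(\varepsilon),\qquad\mu=1+\chi\Phi_s\in[1-\eta,\ 1+\sup|\Phi_s|].\tag{6}$$
The pairs $(x,\mu\,dV(x))$ thus lie in a fixed compact subset of $\Omega$, so $V_\varepsilon$ satisfies $\Omega$ for small $\varepsilon$. Also, $V_\varepsilon-V$ is $O(\varepsilon^2)$ with uniformly bounded gradient, so $\|V_\varepsilon-V\|_\omega\to0$.

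Suppose that, along some sequence $\varepsilon\to0$, there are points $x_\varepsilon\in C$ at which $XV_\varepsilon=YV_\varepsilon=0$ and $|dV_\varepsilon|\le K$. At these points $\tilde XV_\varepsilon=0$ too. Since $\chi=1$ near $C$,
$$\begin{aligned}\mu\,\tilde XV&=-\varepsilon\big(\Phi_1\tilde Xq_1+\Phi_2\tilde Xq_2\big),\\ \mu\,q_2&=-\varepsilon\big(\Phi_1Yq_1+\Phi_2Yq_2\big).\end{aligned}\tag{7}$$
Hence $\tilde XV$, $q_1$ and $q_2$ are $O(\varepsilon)$ at $x_\varepsilon$. Along a subsequence, $x_\varepsilon\to x\in Z$ and the arguments of $\Phi$ converge to some $(z_1,z_2,s)$, the last one modulo $2\pi$.

Divide (7) by $\varepsilon$ and pass to the limit using (5). This gives $z_1=0$ and $(1+\Phi_s)z_2+\Phi_1=0$. By (3) and (6),
$$\lim|dV_\varepsilon(x_\varepsilon)|>N|dV(x)|>K,$$
a contradiction. So $V_\varepsilon$ satisfies $S(\{X,Y\},C,K)$ for all small $\varepsilon$. ∎

Brackets of higher order are now removed one at a time.

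**Proposition 1.** Let $V$ satisfy a radial set $\Omega$. Let $C\subset M$ be relatively closed, and suppose that $dV(x)$ annihilates $\mathcal L(x)$ at no point of $C$. Then, for all continuous positive functions $K,e$ on $M$ and every $\eta>0$, some smooth $V'$ satisfies
$$\Omega\cap S(\{g_1,\dots,g_m\},C,K),$$
with $|V'-V|\le e$ and $\|V'-V\|_\omega\le\eta$.

*Proof.* First let $C$ be compact and $K$ constant. All corrections will be made in an arbitrary open neighborhood $U$ of $C$.

By compactness there is a list $X_1,\dots,X_\ell$ of vector fields such that $X_1V,\dots,X_\ell V$ have no common zero in $C$. The list can be chosen to begin with $g_1,\dots,g_m$, with each later member the bracket of two earlier ones. Write $\mathcal G_l=\{X_1,\dots,X_l\}$. Then $V$ satisfies $S(\mathcal G_\ell,C,K)$. By descending induction, it suffices to correct a function $V$ satisfying $\Omega\cap S(\mathcal G_l,C,K)$, with $l>m$, so that it satisfies $\Omega\cap S(\mathcal G_{l-1},C,K)$.

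Write $X_l=[X,Y]$ with $X,Y\in\mathcal G_{l-1}$. On the compact set
$$E=\{x\in C:\ X_1V=\dots=X_{l-1}V=0,\ |dV|\le K\}$$
one has $[X,Y]V\ne0$. In particular, $X$ and $Y$ have no common zero in $E$. Cover $E$ by the interiors of finitely many compact sets $C_i$ on which $[X,Y]V\ne0$, each contained in a box in $U$ that straightens $X$ or $Y$. The function $V$ satisfies the radial set
$$\Omega'=\Omega\ \cap\ S\Big(\mathcal G_{l-1},\,C\setminus\bigcup_i\operatorname{int}C_i,\,K\Big)\ \cap\ \Big\{x\notin\bigcup_iC_i\ \text{ or }\ \xi[X,Y](x)\ne0\Big\}.$$
Apply Lemma 2 to $C_1,C_2,\dots$ in turn, exchanging $X$ and $Y$ when necessary. After the $i$th application, intersect $\Omega'$ with $S(\{X,Y\},C_i,K)$. The last condition in $\Omega'$ keeps the lemma applicable. The final function satisfies $\Omega\cap S(\mathcal G_{l-1},C,K)$.

In general, write $C$ as a union of compact sets $C^1,C^2,\dots$ with locally finite open neighborhoods $U^i$ that are relatively compact in $M$. Add to $\Omega$ the radial condition that $\xi$ does not annihilate $\mathcal L(x)$ if $x\in C$. Treat the $C^i$ successively, with constants $\max_{C^i}K$ and corrections of norm less than $2^{-i}\min\{\eta,\inf_{U^i}e\}$. Each time, add the condition just obtained to $\Omega$. Only finitely many corrections are made near any point, so their sum gives the required $V'$. ∎

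## III. A Lie-Algebraic Characterization of Predefined-Time Stabilizability

To obtain a decay rate $a$ from a smooth control Lyapunov function, the drift must supply that rate wherever the differential annihilates the input fields [19]. The next theorem requires only strict decrease at those points. The rate itself is checked only where the differential annihilates the whole Lie algebra. A perturbation $d$ is included for use in Section IV.

**Theorem 1.** Consider $\dot x=f(x,d)+B(x)u$ on an open set $M\subset\mathbb R^n$, where $B$ is smooth, $f$ is continuous, and $d(t)$ is measurable with values in a compact set $\mathcal D$. Let $W_0$ and $k_0$ be smooth on $M$, let $\sigma$ and $e$ be continuous and positive, and suppose that
$$dW_0\,(f+Bk_0)<-\sigma\quad\text{on }M\times\mathcal D.\tag{8}$$
Let $\Sigma$ be the set of points where $dW_0(x)$ annihilates $\mathcal L(x)$.

*(i)* If $a>0$ and $dW_0\,f<-a$ on $\Sigma\times\mathcal D$, then there are smooth $W_a$ and $k_a$ such that $|W_a-W_0|\le e$, $k_a=k_0$ where $\sigma\ge a+1$, and
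$$dW_a\,(f+Bk_a)<-a\quad\text{on }M\times\mathcal D.\tag{9}$$

*(ii)* If $\Sigma$ is empty, then there are a continuous $W$ and smooth $k_1,k_2,\dots$ such that $|W-W_0|\le e$, $\|W-W_0\|_\omega\le1$, $k_j=k_0$ where $\sigma\ge j+1$, and
$$W(x(t))\le W(x(s))-j(t-s),\qquad s\le t,\tag{10}$$
along every solution in $M$ with $u=k_j(x)$.

*Proof.* By (8), $dW_0$ never vanishes, and $W_0$ satisfies the radial set
$$\Omega_0=\Big\{(x,\xi):\ \max_{d}\,\xi(f+Bk_0)<-\sigma\max\Big\{1,\frac{|\xi|}{|dW_0|}\Big\}\Big\}.$$

*(i)* The set $\{\max_d dW_0f\ge-a\}$ and the set $\Sigma$ are disjoint and closed in $M$. Choose a closed neighborhood $C$ of the first that misses the second. Apply Proposition 1 with $K=a|dW_0|/\sigma$ and
$$\Omega=\Omega_0\cap\{x\in\operatorname{int}C\ \text{ or }\ \max_d\xi f<-a\},$$
and call the result $W_a$.

Suppose that $dW_aB=0$ at $x$. If $x\notin C$, then $\max_d dW_af<-a$ by the choice of $\Omega$. If $x\in C$, then $|dW_a|>K$, and for all $d$,
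$$dW_af=dW_a(f+Bk_0)<-\sigma\frac{|dW_a|}{|dW_0|}<-a.$$
Where $dW_aB\ne0$, a sufficiently large control gives this rate. Thus (9) is satisfied near each point by a constant control.

On $\{\sigma>a\}$, inequality (9) is also satisfied by $k_0$, because $W_a$ satisfies $\Omega_0$. Cover the rest of $M$ by open subsets of $\{\sigma<a+1\}$ on which constant controls work. Since (9) is affine in the control, a smooth partition of unity produces $k_a$.

*(ii)* Take $C=M$, and add to $\Omega_0$ the radial condition that $\xi$ does not annihilate $\mathcal L(x)$. Suppose that $W_{j-1}$ satisfies a radial set $\Omega_{j-1}\subset\Omega_0$. Apply Proposition 1 with $K=j|dW_0|/\sigma$ to obtain $W_j$ satisfying $\Omega_{j-1}$, with
$$|W_j-W_{j-1}|\le2^{-j}e,\qquad\|W_j-W_{j-1}\|_\omega\le2^{-j}.$$
Construct $k_j$ as in (i), with $a=j$. Then $W_j$ satisfies the radial set
$$\Omega_j=\Omega_{j-1}\cap\{\max_d\xi(f+Bk_j)<-j\},$$
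and the induction continues.

For each $j$, every $W_i$ with $i\ge j$ satisfies $\Omega_j$, and hence (10). The $W_i$ converge uniformly, and their limit $W$ has the stated properties. ∎

Theorem 1 gives no bound on the controls near the boundary of $M$, except where they equal $k_0$. The next lemma supplies data for which $k_0$ is kept near the origin. It is a converse result of the type in [2], adapted to the present setting.

**Lemma 3.** Suppose that (1) has a finite-time stabilizer $k$. Then there are a feedback $k_0$ and a gauge $W_0$, both smooth off the origin, such that $dW_0(f+Bk_0)$ is negative for $x\ne0$ and tends to $-\infty$ as $x\to0$. If $k$ is continuous, so is $k_0$.

*Proof.* Let $V$ be given by the converse theorem. Choose $c_1>c_2>\cdots\to0$ such that $T<2^{-j}$ on $\{V\le c_j\}$. No closed-loop solution stays in the compact shell
$$A_j=\{c_{j+3}\le V\le c_j\}$$
for a time $2^{-j}$.

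Let $U^r(x)$ be the closed convex hull of the sets $U_k(y)$ with $|y-x|\le r$. For each $j$ and small $r$, no solution of $\dot x\in f+BU^r$ stays in $A_j$ for a time $2^{-j}$ either. Otherwise, as $r\to0$, a subsequence of such solutions would converge to a closed-loop solution in $A_j$ [17, §7]. By upper semicontinuity, on each compact subset of $\mathbb R^n\setminus\{0\}$ one also has $dV(f+Bu)<0$ for all $u\in U^r(x)$, if $r$ is small.

The shells are locally finite in $\mathbb R^n\setminus\{0\}$. Hence there is a continuous function $r(x)\in(0,|x|]$ that is small enough for all these requirements. A partition of unity gives a smooth selection $k_0(x)\in U^{r(x)}(x)$ for $x\ne0$. With $k_0(0)=k(0)$, this feedback is locally bounded, and it is continuous if $k$ is. Along the flow $\phi_t$ of $f+Bk_0$ on $\mathbb R^n\setminus\{0\}$, one has $\dot V<0$, and the time spent in $A_j$ is at most $2^{-j}$.

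Take smooth functions $\psi_j,\chi_j$ with values in $[0,1]$ such that:

- $\psi_j=0$ on $[0,c_{j+3}]$ and $\psi_j=1$ on $[c_{j+2},\infty)$;
- $\chi_j$ is nonincreasing, with $\chi_j=1$ on $[0,c_{j+1}]$ and $\chi_j=0$ on $[c_j,\infty)$.

Integrating over the forward trajectory, define
$$w_j(x)=\int\psi_j\big(V(\phi_tx)\big)\,dt,\qquad v_j=\chi_j(V)\,w_j+\big(1-\chi_j(V)\big)2^{-j}.$$
Every trajectory enters $\{0<V<c_{j+3}\}$ in finite time, so $w_j$ is smooth. It vanishes near the origin and is at most $2^{-j}$ on $\{V\le c_j\}$. Therefore $0\le v_j\le2^{-j}$ and
$$\dot v_j=-\chi_j(V)\psi_j(V)+\chi_j'(V)\,\dot V\,(w_j-2^{-j})\le-\chi_j(V)\psi_j(V).$$
So $\dot v_j\le0$ everywhere, and $\dot v_j\le-1$ where $c_{j+2}\le V\le c_{j+1}$.

The function $H=V+\sum_jv_j$ is continuous, positive definite and radially unbounded. It is smooth off the origin, where locally all but finitely many $v_j$ are constant. Moreover, $\dot H<0$ there, and $\dot H<-1$ on $\{0<V\le c_2\}$. The gauge $W_0=\sqrt H/(1+\sqrt H)$ has the required properties. ∎

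The main result follows.

**Theorem 2.** Let $B$ be regular. The following statements about (1) are equivalent.

*(i)* The system has a common certificate.

*(ii)* The system is predefined-time stabilizable without peaking.

*(iii)* $B$ is bracket generating and the system has a finite-time stabilizer.

They are also equivalent when all feedbacks in (i)–(iii) are required to be continuous. In either version, if (iii) holds, the feedbacks in (i) can be chosen smooth off the origin, and the certificate can be chosen with modulus of continuity $O(\omega)$ on compact subsets of $\mathbb R^n\setminus\{0\}$.

*Proof.* *(i) ⇒ (ii).* By (2) and the continuity of $W$, no solution leaves the origin, and $W$ is nonincreasing along all solutions. Solutions are therefore bounded and extend to $[0,\infty)$. Again by (2), $T(x)\le T_cW(x)$, which is less than $T_c$ and tends to zero at the origin. There are $\alpha_1,\alpha_2\in\mathcal K_\infty$ with
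$$\alpha_1(|x|)\le\frac{W(x)}{1-W(x)}\le\alpha_2(|x|).$$
Definition 2 holds with $\alpha=\alpha_1^{-1}\circ\alpha_2$.

*(ii) ⇒ (iii).* Only the rank condition needs proof. Suppose that the constant dimension of $\mathcal L(x)$ is less than $n$. By Frobenius' theorem there is a smooth function $h$ near a ball $\{|x|\le r\}$ with $h(0)=0$, $dh(0)\ne0$ and $dh\,B=0$. Choose $x_0$ with $h(x_0)\ne0$ and $\alpha(|x_0|)\le r$. For every $T_c$, a solution goes from $x_0$ to the origin inside this ball in time at most $T_c$. Hence
$$|h(x_0)|\le T_c\max_{|x|\le r}|dh\,f|,$$
which is false for small $T_c$.

*(iii) ⇒ (i).* Take $W_0$ and $k_0$ from Lemma 3. Apply Theorem 1(ii) on $M=\mathbb R^n\setminus\{0\}$ with
$$\sigma=-\tfrac12\,dW_0(f+Bk_0),\qquad e=\tfrac12\min\{W_0,1-W_0\}.$$
The set $\Sigma$ is empty because $dW_0\ne0$ and $\mathcal L(x)=\mathbb R^n$. By the choice of $e$, the resulting $W$ extends to a gauge. It has the stated modulus because $W_0$ is smooth on $M$ and $\|W-W_0\|_\omega\le1$.

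Since $\sigma\to\infty$ at the origin, each $k_j$ equals $k_0$ near it. With $k_j(0)=k_0(0)$, the map $k_j$ is a feedback on $\mathbb R^n$, and it is continuous if the given stabilizer is. For $j\ge1/T_c$, inequality (10) implies (2). ∎

**Remark 2.** When $B$ is bracket generating, finite-time stabilizability in the sense of Definition 1 is therefore equivalent to predefined-time stabilizability. No growth condition on $f$ or $B$ is needed, and the settling time of the original stabilizer may be unbounded.

If $B$ is square and invertible, a common certificate can be taken smooth off the origin, as in [1, Corollary 1]. With fewer inputs, the regularity in Theorem 2 cannot be improved to Lipschitz continuity. The proof adapts the argument behind Brockett's condition [20].

**Theorem 3.** Let $\operatorname{rank}B(0)=m<n$. Let $W$ be a common certificate whose feedbacks are continuous off the origin. Then, for every sufficiently small $c>0$, $W$ fails to be locally Lipschitz at some point of $\{W=c\}$.

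*Proof.* Take a unit vector $v$ orthogonal to the range of $B(0)$. For some $r>0$, its distance from the range of $B(x)$ is at least $1/2$ whenever $|x|\le r$. With $R=1+2\max_{|x|\le r}|f|$,
$$f(x)+B(x)u+Rv\ne0\qquad\text{for all }|x|\le r,\ u\in\mathbb R^m.\tag{11}$$

Let $c$ be so small that $\{W\le2c\}\subset\{|x|<r\}$, and suppose that $W$ is locally Lipschitz at every point of $\{W=c\}$. By compactness, $W$ is locally $L$-Lipschitz on a neighborhood of $A=\{|W-c|\le\eta\}$, for some $L>0$ and $0<\eta<c$.

Choose $T_c<1/(2LR)$, a corresponding feedback $k$, and put $F=f+Bk$. By (2), $dW\,F\le-1/T_c$ at each nonzero point where $W$ is differentiable, hence almost everywhere near $A$. Since $F$ is continuous near $A$, a fine mollification $\tilde W$ of $W$ satisfies $|\tilde W-W|<\eta$ everywhere, and
$$|d\tilde W|\le L,\qquad d\tilde W\,F\le-\frac1{2T_c}\qquad\text{on }A.$$

The open set $O=\{\tilde W<c\}$ contains the origin, lies in $\{|x|<r\}$, and has its boundary in $A$. Multiply $k$ by a cutoff that vanishes near the origin and equals $1$ near $\partial O$. This gives a continuous field $\hat F=f+B\hat k$ equal to $F$ on $\partial O$. There, $d\tilde W(\hat F+tRv)<0$ for $0\le t\le1$.

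The closed loop with $k$ is asymptotically stable, so the converse theorem gives a smooth $V$ with $dV\,F<0$ off the origin. Homotopy invariance of the degree yields
$$\deg(\hat F+Rv,O,0)=\deg(\hat F,O,0)=\deg(-\nabla V,O,0)=(-1)^n.$$
The last equality holds because the only critical point of $V$ is its minimum, at which $\nabla V$ has index $1$ [21]. Thus $\hat F+Rv$ vanishes somewhere in $O$, contradicting (11). ∎

## IV. Application: Predefined-Time Control of Underactuated Systems

### A. Problem statement

Consider the perturbed system
$$\dot x=f(x)+B(x)\big(u+d(t)\big),\qquad|d(t)|\le\delta,\tag{12}$$
where $d$ is measurable, $\delta$ is known, and $B$ is bracket generating. In [1], an $m$-dimensional output of relative degree one is brought to zero, or to a chosen neighborhood of zero, within a chosen time. The aim here is to do the same for the entire state. A second aim is to obtain the finite-time stabilizer needed in Theorem 2 from a conventional design.

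### B. Proposed solution

**Corollary 1.** Let $B$ be bracket generating.

*(i)* Suppose that some feedback makes the origin of (1) asymptotically stable. Then, for all $T_c,b>0$, there is a smooth feedback for which every solution of (12) satisfies $|x(t)|\le b$ for $t\ge T_c$.

*(ii)* Suppose that (1) has a finite-time stabilizer. Then, for every $T_c>0$, there is a feedback, smooth off the origin, for which every solution of (12) satisfies $x(t)=0$ for $t\ge T_c$. Moreover, $|x(t)|\le\alpha(|x(0)|)$ for some $\alpha\in\mathcal K_\infty$ independent of $T_c$ and $d$.

*Proof.* In case (i), take $V$ from the converse theorem and put $W_0=V/(1+V)$. A partition of unity gives a smooth $k_0$ on $M=\mathbb R^n\setminus\{0\}$ with $dW_0(f+Bk_0)<0$. In case (ii), take $W_0$ and $k_0$ from Lemma 3. In both cases put
$$\sigma=-\tfrac12dW_0(f+Bk_0),\qquad\zeta=dW_0B,\qquad\rho=\frac{\sigma}{1+\delta},$$
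and replace $k_0$ on $M$ by $k_0-\delta\zeta^T/\sqrt{|\zeta|^2+\rho^2}$. The added term has norm at most $\delta$. Together with the perturbation, it increases $\dot W_0$ by at most
$$\delta|\zeta|-\frac{\delta|\zeta|^2}{\sqrt{|\zeta|^2+\rho^2}}\le\delta\rho<\sigma.$$
So (8) holds for (12). Theorem 1(ii), with $e=\frac12\min\{W_0,1-W_0\}$, gives a gauge $W$ and controls $k_j$. Fix $j\ge1/T_c$.

In case (ii), $k_j$ is bounded near the origin, and the argument for (i) ⇒ (ii) in Theorem 2 applies.

In case (i), choose $c>0$ with $\{W\le c\}\subset\{|x|\le b\}$. Multiply $k_j$ by a smooth cutoff that vanishes near the origin and equals $1$ on $\{W\ge c\}$. By (10), every solution enters $\{W\le c\}$ by time $T_c$ and remains there. ∎

Part (i) is predefined-time ultimate boundedness with predefined bound, as defined in [1].

**Corollary 2.** Suppose that $f(0)=0$ and that the linearization of (1) at the origin is controllable. Suppose also that a $C^1$ feedback $k$, with $k(0)=0$, makes the origin globally asymptotically stable with a Hurwitz Jacobian. Then (1) has a continuous finite-time stabilizer. If in addition $B$ is bracket generating, then (1) is predefined-time stabilizable without peaking by continuous feedback.

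*Proof.* The second claim follows from the first and Theorem 2. The first uses the implicit Lyapunov function method of [22], [23].

Let $A=Df(0)$, $B_0=B(0)$ and $G=Dk(0)$. The Brunovský form gives a gain $G_*$ and a diagonalizable matrix $J$, with eigenvalues in $\{0,\dots,n-1\}$, such that
$$JB_0=0,\qquad JA_*-A_*J=A_*,\qquad\text{where }A_*=A+B_0G_*.$$
Let $P>0$ solve $P(A+B_0G)+(A+B_0G)^TP=-2I$. Choose $\nu\in(0,1/n)$ so small that $P(I+\nu J)$ has a positive definite symmetric part, and put $D(s)=e^{s(I+\nu J)}$.

For $0<x^TPx\le r^2$ there is a unique $s\le0$ such that $y=D(-s)x$ satisfies $y^TPy=r^2$. It depends smoothly on $x$, and $s\to-\infty$ exactly when $x\to0$. On this ellipsoid set
$$u=G_*x+e^{(1-\nu)s}(G-G_*)y.$$
This control tends to zero at the origin and equals $Gx$ on the boundary.

The nonlinear remainder in (1) is $O(|x|^2+|x||u|)=O(r^2e^{(2-\nu)s})$. Also,
$$D(-s)A_*D(s)=e^{-\nu s}A_*,\qquad D(-s)B_0=e^{-s}B_0,\qquad|D(-s)|=O\big(e^{-(1+(n-1)\nu)s}\big).$$
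Since $n\nu<1$, it follows that, uniformly in $s\le0$,
$$\dot y=-\dot s\,(I+\nu J)y+e^{-\nu s}(A+B_0G)y+O(r^2).$$
The identity $y^TP\dot y=0$ gives
$$\dot s\;y^TP(I+\nu J)y=-e^{-\nu s}|y|^2+O(r^3).$$
For small $r$, therefore, $\frac{d}{dt}e^{\nu s}\le-c$ for some $c>0$. The origin is stable, and the settling time in the ellipsoid is at most $e^{\nu s}/c$, which tends to zero at the origin.

On $r^2\le x^TPx\le4r^2$, pass from $Gx$ to $k(x)$ by a continuous convex combination, and use $k$ outside. For small $r$, the function $x^TPx$ strictly decreases in this shell. Every solution therefore reaches the inner ellipsoid. ∎

**Example 1.** Consider
$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_1+\varepsilon x_1u_2.$$
For $\varepsilon=0$ the system is linear. Any transfer from $(0,0,c)$ to the origin in time $T_c$ then has $\max|x_1|\ge|c|/T_c$, so peaking is unavoidable.

For $\varepsilon\ne0$, one has $[g_1,g_2]=(0,0,\varepsilon)^T$, so $B$ is bracket generating. Under $u_1=-x_1-x_3$ and $u_2=-x_2$, the variable $x_2$ decays exponentially, and $(x_1,x_3)$ obeys a Hurwitz linear system with an exponentially decaying perturbation of its matrix. Corollary 2 applies. An arbitrarily small $\varepsilon\neq0$ thus makes every deadline attainable without peaking, by continuous static feedback. By Theorem 3, no common certificate for such feedbacks is locally Lipschitz off the origin.

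**Example 2.** Without the rank condition, short deadlines may be unattainable even if peaking is allowed. Consider
$$\dot x_1=(1+x_1^2)\sin x_2,\qquad\dot x_2=u.$$
The smooth feedback $u=-x_2-x_1(\sin x_2)/x_2$ gives $\dot V=-2x_2^2$ for $V=\log(1+x_1^2)+x_2^2$, and its closed-loop Jacobian is Hurwitz. By LaSalle's principle and Corollary 2, the system has a continuous finite-time stabilizer. However, $|\frac d{dt}\arctan x_1|\le1$ for every control, so no bound $T_c<\pi/2$ is attainable.

## V. Conclusion

For smooth affine systems whose input Lie algebra has constant rank, the Lyapunov-like condition of [1] can be met exactly when predefined-time stabilization without peaking is possible. This happens exactly when that rank is full and a finite-time stabilizer exists, in the sense of Definition 1. The rank condition is generic with two or more inputs. With fewer independent inputs than states and continuous feedback, the common function must be non-Lipschitz, so a search among smooth candidates cannot find it.

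The results establish existence and give no estimate of the control magnitudes. Quantifying their growth as $T_c\to0$ remains open, as does characterizing the rank-deficient systems that meet every deadline by static feedback when peaking is allowed.

## References

[1] E. Jiménez-Rodríguez, A. J. Muñoz-Vázquez, J. D. Sánchez-Torres, M. Defoort and A. G. Loukianov, "A Lyapunov-like characterization of predefined-time stability," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[2] S. P. Bhat and D. S. Bernstein, "Finite-time stability of continuous autonomous systems," *SIAM J. Control Optim.*, vol. 38, 2000.

[3] A. Polyakov, "Nonlinear feedback design for fixed-time stabilization of linear control systems," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[4] J. D. Sánchez-Torres, D. Gómez-Gutiérrez, E. López and A. G. Loukianov, "A class of predefined-time stable dynamical systems," *IMA J. Math. Control Inf.*, vol. 35, 2018.

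[5] Ö. Bingöl, "From asymptotic to designer-assigned-time control: A review of stability notions, design mechanisms, and controller architectures," arXiv:2610.11964, 2026.

[6] H. J. Sussmann and P. V. Kokotović, "The peaking phenomenon and the global stabilization of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 36, 1991.

[7] V. Andrieu, L. Praly and A. Astolfi, "Homogeneous approximation, recursive observer design, and output feedback," *SIAM J. Control Optim.*, vol. 47, 2008.

[8] K. Garg, "Equivalence of finite- and fixed-time stability to asymptotic stability," arXiv:2603.22802, 2026.

[9] J.-M. Coron, "Global asymptotic stabilization for controllable systems without drift," *Math. Control Signals Syst.*, vol. 5, 1992.

[10] J.-M. Coron, "On the stabilization in finite time of locally controllable systems by means of continuous time-varying feedback law," *SIAM J. Control Optim.*, vol. 33, 1995.

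[11] P. Morin and C. Samson, "Practical stabilization of driftless systems on Lie groups: The transverse function approach," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[12] M. Motta and F. Rampazzo, "Asymptotic controllability and Lyapunov-like functions determined by Lie brackets," *SIAM J. Control Optim.*, vol. 56, 2018.

[13] F. Ancona and A. Bressan, "Nearly time optimal stabilizing patchy feedbacks," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 24, 2007.

[14] C. Lobry, "Une propriété générique des couples de champs de vecteurs," *Czechoslovak Math. J.*, vol. 22, 1972.

[15] Y. Eliashberg and N. Mishachev, *Introduction to the h-Principle*. Amer. Math. Soc., 2002.

[16] J. Nash, "$C^1$ isometric imbeddings," *Ann. of Math.*, vol. 60, 1954.

[17] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[18] F. H. Clarke, Yu. S. Ledyaev and R. J. Stern, "Asymptotic stability and smooth Lyapunov functions," *J. Differential Equations*, vol. 149, 1998.

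[19] Z. Artstein, "Stabilization with relaxed controls," *Nonlinear Anal.*, vol. 7, 1983.

[20] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*. Birkhäuser, 1983.

[21] H. Amann, "A note on degree theory for gradient mappings," *Proc. Amer. Math. Soc.*, vol. 85, 1982.

[22] V. I. Korobov, "A general approach to the solution of the bounded control synthesis problem in a controllability problem," *Math. USSR-Sb.*, vol. 37, 1980.

[23] A. Polyakov, D. Efimov and W. Perruquetti, "Robust stabilization of MIMO systems in finite/fixed time," *Int. J. Robust Nonlinear Control*, vol. 26, 2016.
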